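# A Sharp Bound on the Optimal Filtering Error for Invariant Systems on Lie Groups with Biased Input Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a non-Abelian Lie group, input bias makes the standard estimation error depend on the trajectory. We show that, for the time-averaged output error of the optimal filter, the Abelian case is nevertheless the hardest one. We consider a connected matrix Lie group with smooth outputs of polynomial growth, measured in white noise. The input error has the same spectrum on each axis and consists of white noise and finitely many Gauss–Markov or random walk biases. We prove that the mean-square output error, averaged over a horizon $T$, is at most the steady-state Kalman error of an Abelian linear model plus $O(1/T)$. The gain of that model is set by the mean squares of the adjoint map and of the output differential. The bound holds at every noise level, needs no observability condition, and does not involve the speed of motion. It is attained on $\mathbb R^n$. As an application, we bound the optimal position error of position-aided inertial navigation with both inertial sensors biased. For prescribed inputs, this bound depends on the motion only through the mean-square specific force.

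## 1. Introduction

Invariant observers are attractive because their error obeys an equation that does not involve the trajectory [2]. A single analysis then certifies every motion. With isotropic noise, the same property can make the law of the error independent of the motion [3].

Velocity sensors are biased, and the bias must be estimated with the state [4]. Khosravian, Trumpf, Mahony and Lageman [1] proved that the standard state and bias error is then autonomous only on Abelian groups. They also gave a locally exponentially stable observer for bounded states and velocities. Later work has sought better symmetries [5], or larger domains of convergence under boundedness or excitation assumptions [6, 7].

These results leave open the question that autonomy was meant to answer: *what accuracy can be guaranteed without knowing the motion?* Sensors are commonly selected using Farrenkopf's formula and its extensions [8, 9], which describe one linear axis. Error bounds for the extended Kalman filter require small noise, small initial error and a bounded Riccati solution [10], and the classical comparisons in [11] assume small diffusion coefficients. Cramér–Rao inequalities [12, 13] bound the error from below. To our knowledge, no sharp upper bound at arbitrary noise levels is known for biased systems on non-Abelian groups.

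This paper proves such a bound. Let the group have dimension $n$, let the input error have spectrum $S(\nu)$, and let the output noise have intensity $r$. Under the assumptions of Section 3 and Theorem 5.1, the mean-square output error $e(t)$ of the optimal filter satisfies

$$\frac1T\int_0^T e(t)\,dt\;\le\;\frac{nr}{2\pi}\int_{-\infty}^{\infty}\log\Big(1+\frac{\chi S(\nu)}{r\nu^2}\Big)d\nu+\frac CT .$$

Here $\chi$ is a mean-square sensitivity of the output, and $C$ depends on neither the input nor $T$. On a compact group, with outputs of bounded differential, one value of $\chi$ serves all inputs. The integral term is exactly the Kalman error of $n$ decoupled linear axes, so it cannot be lowered (Proposition 5.4). We also treat the constant bias of [1] and inertial navigation (Theorem 7.1).

The proof follows the entropy and the Fisher information of the posterior. The relation between entropy and filtering error is due to Duncan [14], Bucy [15], and Mayer-Wolf and Zakai [16]. The Riccati inequality for Fisher information underlies [12], and weighted sums of the two functionals are familiar from hypocoercivity [17]. When the linearized dynamics are deterministic, these ingredients combine directly, and we claim no novelty for that case. With bias on a non-Abelian group, the linearized dynamics depend on the unknown state, and the Riccati inequality does not close. Our step is to use only its state block and its bias block, in the spirit of the Lyapunov function of [1]. A time-reversal symmetry of the linear model shows that discarding the cross block loses nothing.

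The result concerns the optimal filter and its time-averaged output error. It gives no bound on the bias error and does not certify any particular extended Kalman filter.

Sections 2 and 3 give the notation and the model. Section 4 derives the information balance, and Section 5 proves the bound and its sharpness. Section 6 constructs group-valued and finite-dimensional estimates. Section 7 treats the applications, and Section 8 concludes. The regularity of the posterior is proved in the Appendix.

## 2. Notations and Definitions

Let $G$ be a connected closed subgroup of $\mathsf{GL}(d,\mathbb R)$ of dimension $n\ge1$, with Lie algebra $\mathfrak g$. For matrices, $\langle\cdot,\cdot\rangle$ and $|\cdot|$ denote the Frobenius product and norm.

Fix two bases $\{e_j\}$ and $\{e'_a\}$ of $\mathfrak g$. The first identifies $\mathfrak g$ with $\mathbb R^n$ and describes the sensor axes. The second may be chosen freely. Define the vector fields $\mathsf L_j(X)=Xe_j$ and $\mathsf R_a(X)=e'_aX$. Then

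$$\mathsf L_j=\sum_a A_{aj}(X)\,\mathsf R_a,$$

where $A(X)$ is the matrix of $\mathrm{Ad}_X$ from the first basis to the second. We use three standard facts:

- $\mathsf L_j$ commutes with $\mathsf R_a$.
- $\mathsf L_j$ preserves right Haar measure.
- $\mathsf L_jA_{aj}=0$, because $[e_j,e_j]=0$.

For a vector-valued function $h$ on $G$, put $|Dh|^2=\sum_a|\mathsf R_ah|^2$.

Points of $G\times(\mathbb R^n)^m$ are written $z=(X,\beta)$, and $dz$ is right Haar measure times Lebesgue measure. Let $\partial_{kj}$ be the derivative in the $j$th component of $\beta_k$. We call $\mathsf R_a$ and $\partial_{kj}$ the *frame fields*.

Put $\|z\|=|X|+|X^{-1}|+e^{|\beta|}$. A function of $(t,z)$ is *tame* if it is measurable in $t$, smooth in $z$, and it and each of its iterated frame derivatives are bounded by a polynomial in $\|z\|$ on bounded time intervals.

For a nonnegative function $s$ on $\mathbb R$, write

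$$\mathcal I[s]=\frac1{2\pi}\int_{-\infty}^\infty\log(1+s(\nu))\,d\nu .$$

Mutual information is denoted by $I(\cdot\,;\cdot)$. We use Duncan's formula [14] in the following form. If $dY=s\,dt+\sqrt r\,dW$, where $s$ is independent of the Brownian motion $W$ and has finite expected energy on $[0,T]$, then

$$\int_0^T\mathbb E\big|s_t-\mathbb E[s_t\mid Y_{[0,t]}]\big|^2dt=2r\,I(s_{[0,T]};Y_{[0,T]}).$$

## 3. Problem Formulation

We study the stochastic version of the system in [1]:

$$dX=X\circ\Big(\big(u-\textstyle\sum_{k=1}^m b_k\big)dt+\sqrt{q_0}\,dB_0\Big),\tag{1}$$

$$db_k=-\kappa_kb_k\,dt+\sqrt{q_k}\,dB_k,\qquad k=1,\dots,m,\tag{2}$$

$$dY=h(t,X)\,dt+\sqrt r\,dW .\tag{3}$$

Here $u$ is the measured input, $\circ$ denotes Stratonovich integration, $q_k,\kappa_k\ge0$, and $r>0$. The standard Brownian motions $B_0,\dots,B_m,W$ and the initial value of $Z=(X,b_1,\dots,b_m)$ are independent. On each axis the input error has spectrum

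$$S(\nu)=q_0+\sum_{k=1}^m\frac{q_k}{\nu^2+\kappa_k^2}.$$

This includes white noise, a random walk bias, and the usual approximations of flicker noise by Gauss–Markov terms.

Let $\mathcal Y_t$ be the history of $Y$. The following assumptions are in force throughout.

- **(A1)** The input $u$ is $\mathcal Y_t$-predictable and is bounded by a constant on each finite time interval.
- **(A2)** The output map $h$ is tame. The law of $Z_0$ has a positive density $\pi_0$ with $\log\pi_0$ tame, and $\|Z_0\|$ has moments of all orders.

As in the usual filtering model, (A1) treats the measured input as the given signal. It may be prescribed or generated by output feedback. The constants in (A1) do not enter our bounds.

The optimal estimate of the output and its error are

$$\hat h_t=\mathbb E[h(t,X_t)\mid\mathcal Y_t],\qquad e(t)=\mathbb E|h(t,X_t)-\hat h_t|^2 .$$

The problem is to bound the time average of $e$.

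**Example 3.1.** Vector measurements $R^\top\mathring y_i(t)$ on $\mathsf{SO}(3)$ and landmark measurements $R^\top(\mathring y_i(t)-p)$ on $\mathsf{SE}(3)$ are tame whenever the references are measurable and locally bounded. So are individual components of these measurements. The density proportional to $\exp(-|X|^2-|X^{-1}|^2-|\beta|^2)$ satisfies (A2). □

## 4. Information Balance of the Optimal Filter

Let $\pi_t$ be the density of $Z_t$ given $\mathcal Y_t$. In expectations, functions of $z$ are evaluated at $Z_t$. Define

$$\mathcal H=-\mathbb E\log\pi_t,\qquad J_0=\sum_a\mathbb E(\mathsf R_a\log\pi_t)^2,\qquad J_{kl}=\sum_j\mathbb E\big[\partial_{kj}\log\pi_t\;\partial_{lj}\log\pi_t\big].$$

Define also the random $n\times n$ matrices

$$M_{aj}=-\mathsf L_j\mathsf R_a\log\pi_t,\quad (N_k)_{aj}=-\partial_{kj}\mathsf R_a\log\pi_t,\quad (K_{kl})_{ij}=-\partial_{ki}\partial_{lj}\log\pi_t .$$

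Indices $k,l$ range over $1,\dots,m$.

**Theorem 4.1.** *The functions $\mathcal H$, $J_0$ and $J_{kl}$ are absolutely continuous, and for almost every $t$,*

$$\frac er+2\dot{\mathcal H}=\mathbb E\Big[q_0\langle A,M\rangle+\sum_kq_k\operatorname{tr}K_{kk}\Big]-2n\sum_k\kappa_k,\tag{4}$$

$$\dot J_0=\mathbb E\Big[\frac{|Dh|^2}{r}-q_0|M|^2-\sum_kq_k|N_k|^2\Big],\tag{5}$$

$$\begin{aligned}\dot J_{kl}=\mathbb E\Big[&\langle A,N_k+N_l\rangle+(\kappa_k+\kappa_l)\operatorname{tr}K_{kl}\\&-q_0\langle A^\top N_k,A^\top N_l\rangle-\sum_{i=1}^mq_i\langle K_{ki},K_{li}\rangle\Big].\end{aligned}\tag{6}$$

The input $u$ does not appear in these identities.

*Proof.* Let $V$ range over the noise fields $\sqrt{q_0}\,\mathsf L_j$ and $\sqrt{q_k}\,\partial_{kj}$. Put $\delta=n\sum_k\kappa_k$ and

$$f=\sum_j\Big(u_j-\sum_k\beta_{kj}\Big)\mathsf L_j-\sum_{k,j}\kappa_k\beta_{kj}\partial_{kj},\qquad \mathcal L^*=\tfrac12\sum_VV^2-f+\delta .$$

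The operator $\mathcal L^*$ is the formal adjoint of the generator of (1)–(2). The following lemma is proved in the Appendix.

**Lemma 4.2.** *Fix $T$. There are an equivalent probability $\mathbb Q$, under which $Y/\sqrt r$ is a standard Brownian motion, and a positive $\mathcal Y_t$-adapted function $\varrho_t(z)=e^{\psi_t(z)}$, smooth in $z$, with these properties on $[0,T]$.*

*(a) For nonnegative $g$, $\;\mathbb E\,g(Z_t,Y_{[0,t]})=\mathbb E_{\mathbb Q}\int g(z,Y_{[0,t]})\varrho_t(z)\,dz$. In particular, $\pi_t=\varrho_t/\int\varrho_t$.*

*(b) The Zakai equation $d\varrho=\mathcal L^*\varrho\,dt+r^{-1}\varrho\,h\cdot dY$ holds pointwise and may be differentiated in $z$.*

*(c) The variables $\|Z_t\|$, $\psi_t(Z_t)$ and all iterated frame derivatives of $\psi_t$ at $Z_t$ have moments of all orders, bounded in $t$.*

*(d) For a frame field $D$, the integrals of $\varrho_t|\psi_t|$ and $\varrho_t(D\psi_t)^2$ over any compact set are dominated by uniformly integrable $\mathbb Q$-martingales.*

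Write $\simeq$ for equality up to a local $\mathbb Q$-martingale. Itô's formula gives

$$d(\varrho\psi)\simeq\Big[\mathcal L^*(\varrho\psi)+\varrho\Big(\delta-\tfrac12\sum_V(V\psi)^2+\frac{|h|^2}{2r}\Big)\Big]dt .\tag{7}$$

Let $D,D'$ be frame fields, and put $s=D\psi$ and $s'=D'\psi$. Frame fields commute with every $V$, so

$$d(D\varrho)=\big(\mathcal L^*D\varrho-[D,f]\varrho\big)dt+r^{-1}(h\,D\varrho+\varrho\,Dh)\cdot dY .$$

The function $(\varrho,\sigma,\sigma')\mapsto\sigma\sigma'/\varrho$ is homogeneous of degree one. At $(\varrho,\varrho s,\varrho s')$, its second differential in a direction $(v,w,w')$ is $2(w-sv)(w'-s'v)/\varrho$. Therefore

$$\begin{aligned}d(\varrho ss')\simeq\Big[\mathcal L^*(\varrho ss')+\varrho\Big(&\frac{Dh\cdot D'h}{r}-\sum_V(Vs)(Vs')\\&-s'[D,f]\psi-s[D',f]\psi\Big)\Big]dt .\end{aligned}\tag{8}$$

Multiply (7) and (8) by a cutoff $\zeta\big((|X|^2+|X^{-1}|^2+|\beta|^2)/c\big)$, where $\zeta$ is smooth, compactly supported and equal to one near zero. Integrate in $z$ and take $\mathbb Q$-expectations. By (c) and (d), the local martingales contribute nothing. As $c\to\infty$, the $\mathcal L^*$ terms vanish by (c) and dominated convergence. The same cutoffs justify

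$$\mathbb E[g\,V\psi]=-\mathbb E[Vg]\tag{9}$$

when $V$ is $\mathsf L_j$ or $\partial_{kj}$ and $g$ is a derivative of $\psi$ along one of these fields.

Since $d\log\int\varrho=r^{-1}\hat h\cdot dY-(2r)^{-1}|\hat h|^2dt$, the derivative of $\mathbb E\log\int\varrho_t$ is $\mathbb E|\hat h|^2/(2r)$. Hence (7) yields

$$\frac er+2\dot{\mathcal H}=\sum_V\mathbb E(V\psi)^2-2\delta .$$

By (9) and $\mathsf L_jA_{aj}=0$,

$$\sum_j\mathbb E(\mathsf L_j\psi)^2=-\sum_{a,j}\mathbb E[A_{aj}\mathsf L_j\mathsf R_a\psi]=\mathbb E\langle A,M\rangle .$$

Likewise $J_{kl}=\mathbb E\operatorname{tr}K_{kl}$. This proves (4).

Finally,

$$[\mathsf R_a,f]=0,\qquad[\partial_{kj},f]=-\mathsf L_j-\kappa_k\partial_{kj},\qquad-\mathsf L_i\partial_{kj}\psi=(A^\top N_k)_{ij}.$$

Taking $D=D'=\mathsf R_a$ in (8) and summing over $a$ gives (5). Taking $D=\partial_{kj}$ and $D'=\partial_{lj}$, summing over $j$ and using (9) gives (6). ∎

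## 5. Filter Accuracy and Analysis

Define

$$\mathcal E(\chi)=r\,\mathcal I\Big[\frac{\chi S(\nu)}{r\nu^2}\Big].$$

For a single random walk bias ($m=1$, $\kappa_1=0$), this is

$$\mathcal E(\chi)=\sqrt{r\big(\chi q_0+2\sqrt{\chi q_1r}\big)},$$

the continuous-measurement form of Farrenkopf's formula.

**Theorem 5.1.** *Consider (1)–(3) under (A1) and (A2), with $q_0>0$. Fix $\alpha,\eta>0$ and put $\chi=\alpha\eta$. Suppose that*

$$\frac1T\int_0^T\mathbb E|A(X_t)|^2dt\le n\alpha,\qquad\frac1T\int_0^T\mathbb E|Dh(t,X_t)|^2dt\le n\eta .\tag{10}$$

*(a) If $q_1,\dots,q_m$ are positive and $\kappa_1,\dots,\kappa_m$ are distinct, then*

$$\int_0^Te(t)\,dt\le nT\,\mathcal E(\chi)+C .$$

*(b) If the bias is constant ($m=1$, $q_1=\kappa_1=0$) and $T\ge1$, then*

$$\int_0^Te(t)\,dt\le nT\sqrt{\chi q_0r}+nr\log T+C .$$

*The constant $C$ depends only on $G$, the bases, $\pi_0$, the noise parameters, $\alpha$ and $\eta$. It does not depend on $T$, $u$ or $h$.*

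*Proof.* We start with (a). Put $\kappa=\operatorname{diag}(\kappa_k)$ and $Q_b=\operatorname{diag}(q_1,\dots,q_m)$, and let $\mathbf 1\in\mathbb R^m$ be the vector of ones. One axis of the comparison model has drift, noise and output matrices

$$F=\begin{pmatrix}0&-\sqrt\alpha\,\mathbf 1^\top\\0&-\kappa\end{pmatrix},\qquad Q=\begin{pmatrix}\alpha q_0&0\\0&Q_b\end{pmatrix},\qquad H=\begin{pmatrix}\sqrt\eta&0\end{pmatrix}.$$

For symmetric matrices $\Lambda$ and $\mathcal M$ of size $m+1$, let

$$g_\Lambda(\mathcal M)=2\operatorname{tr}F+\operatorname{tr}(Q\mathcal M)+\operatorname{tr}\Big[\Lambda\Big(\frac{H^\top H}{r}-F^\top\mathcal M-\mathcal MF-\mathcal MQ\mathcal M\Big)\Big].$$

The weights for (5) and (6) come from the next lemma.

**Lemma 5.2.** *The steady-state Kalman output error of $(F,Q,H,r)$ is $\mathcal E(\chi)$. Moreover, there is a positive definite block diagonal matrix $\Lambda=\operatorname{diag}(\lambda,\mu)$, with $\lambda$ scalar, such that $\max_{\mathcal M}g_\Lambda(\mathcal M)=\mathcal E(\chi)/r$.*

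*Proof of Lemma 5.2.* We have $Q\succ0$, and $(F,H)$ is observable because the $\kappa_k$ are distinct. The filter Riccati equation therefore has a stabilizing solution $P\succ0$. Its inverse $J=P^{-1}$ satisfies

$$F^\top J+JF+JQJ=H^\top H/r .\tag{11}$$

The matrix $\Phi=F+QJ=-P(F-PH^\top H/r)^\top P^{-1}$ has its spectrum in the open right half-plane. Let $\Lambda\succ0$ solve $\Phi\Lambda+\Lambda\Phi^\top=Q$. For symmetric $\Delta$, expansion gives

$$g_\Lambda(J+\Delta)=g_\Lambda(J)-\operatorname{tr}(\Lambda\Delta Q\Delta).$$

Thus the maximum is $g_\Lambda(J)=\operatorname{tr}F+\operatorname{tr}\Phi=HPH^\top/r$.

By (11),

$$\Pi(\nu):=(\mathrm i\nu-\Phi)^*Q^{-1}(\mathrm i\nu-\Phi)=(\mathrm i\nu-F)^*Q^{-1}(\mathrm i\nu-F)+H^\top H/r .$$

Taking determinants,

$$\frac{|\det(\mathrm i\nu-\Phi)|^2}{|\det(\mathrm i\nu-F)|^2}=1+\frac{\chi S(\nu)}{r\nu^2}.$$

For a complex number $\phi$, the symmetric improper integral of $(2\pi)^{-1}\log(|\mathrm i\nu-\phi|^2/\nu^2)$ is $|\operatorname{Re}\phi|$. Summing over eigenvalues gives $\mathcal E(\chi)/r=\operatorname{tr}\Phi+\operatorname{tr}F$. This is the Yovits–Jackson formula [18].

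It remains to show that $\Lambda$ is block diagonal. By Parseval's identity, $\Lambda=(2\pi)^{-1}\int\Pi(\nu)^{-1}d\nu$, and

$$\Pi(\nu)=\big(\nu^2Q^{-1}+F^\top Q^{-1}F+H^\top H/r\big)+\mathrm i\nu\,(Q^{-1}F-F^\top Q^{-1}).$$

The first bracket is block diagonal. The second has zero diagonal blocks, because $Q_b^{-1}\kappa$ is symmetric. With $\Sigma=\operatorname{diag}(1,-I_m)$, we obtain $\Sigma\Pi(\nu)\Sigma=\Pi(-\nu)$. Hence $\Sigma\Lambda\Sigma=\Lambda$. ∎

We return to the theorem and consider

$$\Psi=2\mathcal H+\lambda J_0+\sum_{k,l}\mu_{kl}J_{kl}.$$

By Theorem 4.1,

$$\frac er+\dot\Psi=\mathbb E\Big[\frac\lambda r|Dh|^2+U_1+U_2+U_3\Big]-2n\operatorname{tr}\kappa,\tag{12}$$

where

$$\begin{aligned}
U_1&=q_0\langle A,M\rangle-\lambda q_0|M|^2,\\
U_2&=2\sum_k(\mu\mathbf 1)_k\langle A,N_k\rangle-q_0\sum_{k,l}\mu_{kl}\langle A^\top N_k,A^\top N_l\rangle-\lambda\sum_kq_k|N_k|^2,\\
U_3&=\sum_{k,l}(Q_b+\mu\kappa+\kappa\mu)_{kl}\operatorname{tr}K_{kl}-\sum_{k,l,i}\mu_{kl}q_i\langle K_{ki},K_{li}\rangle .
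\end{aligned}$$

We bound these three terms pointwise. Completing the square gives $U_1\le q_0|A|^2/(4\lambda)$.

For $U_2$, write $A=O_1\operatorname{diag}(\sigma_i)O_2^\top$ with $O_1,O_2$ orthogonal. Let $w^{ij}\in\mathbb R^m$ have components $(O_1^\top N_kO_2)_{ij}$. Then

$$U_2=\sum_i2\sigma_i\mathbf 1^\top\mu w^{ii}-\sum_{i,j}(w^{ij})^\top(q_0\sigma_i^2\mu+\lambda Q_b)\,w^{ij}\le\sum_i\tau(\sigma_i^2),$$

where

$$\tau(x)=x\,\mathbf 1^\top\mu\,(q_0x\mu+\lambda Q_b)^{-1}\mu\mathbf 1 .$$

Simultaneous diagonalization of $\mu$ and $Q_b$ writes $\tau$ as a nonnegative combination of functions $x/(x+\theta)$ with $\theta>0$. Thus $\tau$ is increasing and concave.

For $U_3$, let $K^{ij}$ be the $m\times m$ matrix with entries $(K_{kl})_{ij}$. Each $K^{ii}$ is symmetric, and

$$U_3=\sum_i\operatorname{tr}\big[(Q_b+\mu\kappa+\kappa\mu)K^{ii}\big]-\sum_{i,j}\operatorname{tr}\big[\mu K^{ij}Q_b(K^{ij})^\top\big]\le nc_3 .$$

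Here $c_3$ is the maximum of $\operatorname{tr}[(Q_b+\mu\kappa+\kappa\mu)K]-\operatorname{tr}(\mu KQ_bK)$ over symmetric $K$.

Now write a symmetric matrix in blocks as

$$\mathcal M=\begin{pmatrix}x&w^\top\\w&K\end{pmatrix}.$$

Since $\Lambda$ is block diagonal, $g_\Lambda(\mathcal M)$ is exactly the right-hand side of (12) for the scalar data $n=1$, $A=\sqrt\alpha$, $|Dh|^2=\eta$, $M=\sqrt\alpha\,x$, $N_k=w_k$. The variables $x$, $w$ and $K$ can be maximized separately. Lemma 5.2 therefore says that

$$\frac{\lambda\eta}{r}+\frac{q_0\alpha}{4\lambda}+\tau(\alpha)+c_3-2\operatorname{tr}\kappa=\frac{\mathcal E(\chi)}r .$$

Integrate (12), and apply Jensen's inequality to $\tau$ over time, probability and the index $i$. The first condition in (10) gives

$$\int_0^Te\,dt\le nT\mathcal E(\chi)+\lambda\int_0^T\big(\mathbb E|Dh|^2-n\eta\big)dt+r\big(\Psi(0)-\Psi(T)\big).\tag{13}$$

To finish, we bound $\Psi$ from below. Give $G\times(\mathbb R^n)^m$ the right-invariant metric in which the frame is orthonormal. Its volume is a multiple of $dz$. Covering the space by translates of a ball with bounded overlap, and adding the local Sobolev inequalities, gives $\|v\|_{L^s}^2\le c(\|v\|_{L^2}^2+\|\nabla v\|_{L^2}^2)$ for some $s>2$. Take $v=\sqrt{\pi_t}$. By Jensen's inequality,

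$$\int\pi_t\log\pi_t\le\frac s{s-2}\log\|v\|_{L^s}^2\le\frac s{s-2}\log\Big(c+c\int|\nabla\log\pi_t|^2\pi_t\Big).$$

The right-hand side grows only logarithmically in the Fisher information, and $\Lambda\succ0$. Hence $\Psi\ge-c(\Lambda)$ for a constant $c(\Lambda)$. The value $\Psi(0)$ depends only on $\pi_0$ and $\Lambda$. Now (10) and (13) prove (a).

For (b), use (12) with $\lambda=\frac12\sqrt{q_0\alpha r/\eta}$ and $\mu=1/T$. Here $U_3=0$ and

$$U_2=2\mu\operatorname{tr}(A^\top N_1)-q_0\mu|A^\top N_1|^2\le n\mu/q_0 .$$

Consequently,

$$\int_0^Te\,dt\le nT\sqrt{\chi q_0r}+nr/q_0+r\big(\Psi(0)-\Psi(T)\big).$$

The value $\Psi(0)$ is bounded for $T\ge1$. Rescaling $\beta=\sqrt\mu\,\beta'$ in the preceding lower bound gives $\Psi(T)\ge-c(\lambda)-n\log T$. This proves (b). ∎

**Remark 5.3.** Suppose that $G$ is compact and that the two bases are orthonormal for the same $\mathrm{Ad}$-invariant inner product. Then $A$ is orthogonal and $\alpha=1$. If $|Dh|^2\le n\eta$, part (a) gives

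$$\limsup_{T\to\infty}\frac1T\int_0^Te\,dt\le n\mathcal E(\eta)$$

for every admissible input, however fast it becomes. In the constant bias case, part (b) gives the bias-free value $n\sqrt{\eta q_0r}$. □

The leading term in part (a) is optimal, even if one restricts attention to a fixed compact group.

**Proposition 5.4.** *Let the noise parameters be as in Theorem 5.1(a).*

*(a) For $G=\mathbb R^n$, $h(x)=\sqrt\eta\,x$ and a nondegenerate Gaussian prior, $e(t)\to n\mathcal E(\eta)$.*

*(b) In the setting of Remark 5.3, let $u=0$ and all $\kappa_k>0$. Let $h$ be time-independent with $\mathsf L_ih\cdot\mathsf L_jh=\eta\delta_{ij}$. Denote by $e_\varepsilon$ the error when all $q_k$ and $r$ are multiplied by $\varepsilon^2$. Then*

$$\lim_{\varepsilon\to0}\ \liminf_{T\to\infty}\frac1{\varepsilon^2T}\int_0^Te_\varepsilon\,dt=n\mathcal E(\eta).$$

*Proof.* In (a), the system consists of $n$ copies of the model of Lemma 5.2, with $\alpha=1$ and a known input.

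In (b), the upper bound follows from Remark 5.3. For the lower bound, divide time into intervals of length $L$, and reveal the state $(x,\beta)$ at the start of each interval. This can only lower the error, and it makes earlier observations irrelevant.

Let $X^0$ be the noise-free trajectory from $(x,\beta)$. The observations on the interval are equivalent to those of the signal $\varepsilon^{-1}(h(X)-h(X^0))$ in noise of intensity $r$. As $(\varepsilon,x,\beta)\to(0,x_*,0)$, differentiability of (1)–(2) in the noise amplitude shows that this signal converges in law to $\sum_j\xi_j\,\mathsf L_jh(x_*)$. The $\xi_j$ are the first components of independent copies of the comparison model, started at zero.

Mutual information is lower semicontinuous under convergence in law. By Duncan's formula, the lower limit of the rescaled integrated error is therefore at least $n\int_0^LHP(t)H^\top dt$, where $P(t)$ solves the Riccati equation from zero. Compactness makes this lower bound uniform in $x$.

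At large times the bias approaches its stationary law, which concentrates at zero as $\varepsilon\to0$. Average over the intervals, let $\varepsilon\to0$, and then let $L\to\infty$. Since $HP(t)H^\top\to\mathcal E(\eta)$, the claim follows. ∎

## 6. Constructing Implementable Estimates

The conditional mean need not be the output of a group element, and computing it involves an infinite-dimensional filter. The next proposition addresses both points.

**Proposition 6.1.**

*(a) Suppose that $h$ is time-independent and has closed image. Let $\hat X_t$ be a measurable minimizer of $|h(\cdot)-\hat h_t|$. Then $\mathbb E|h(X_t)-h(\hat X_t)|^2\le2e(t)$.*

*(b) In the setting of Theorem 5.1(a) and Remark 5.3, suppose that all $\kappa_k>0$, $|h|\le h_0$ and $|Dh|^2\le n\eta$. Let $\pi_0$ be Haar measure times the stationary bias law. For every $\theta>0$ there is a finite-dimensional randomized observer with resets whose long-run mean-square output error is at most $n\mathcal E(\eta)+\theta$ for every deterministic input.*

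*Proof.* (a) By minimality, $|h(\hat X_t)-\hat h_t|^2\le\mathbb E[|h(X_t)-\hat h_t|^2\mid\mathcal Y_t]$. By orthogonality, the error of $h(\hat X_t)$ equals $e(t)+\mathbb E|h(\hat X_t)-\hat h_t|^2$.

(b) For a deterministic input, $Z_t$ has law $\pi_0$ at all times. The optimal filter restarted every $L$ time units thus has average error at most $n\mathcal E(\eta)+C/L$.

On each interval, approximate it by importance sampling [19]. Run $N$ independent copies of (1)–(2) from $\pi_0$, and average their outputs $h_i$ with likelihood weights. Normalize the weights $w_i$ to have mean one given $Y$. The resulting error $\Delta$ relative to the restarted filter satisfies $|\Delta|\le2h_0$ and

$$\Delta=\frac1N\sum_iw_i(h_i-\hat h)+\Big(1-\frac1N\sum_iw_i\Big)\Delta .$$

Hence $\mathbb E|\Delta|^2\le16h_0^2\,\mathbb Ew_1^2/N$. Let $\Theta_1,\Theta_2$ be the likelihoods of two copies, as defined in the Appendix. Jensen's inequality gives

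$$\mathbb Ew_1^2\le\mathbb E_{\mathbb Q}[\Theta_1^2/\Theta_2]=\mathbb E_{\mathbb Q}\exp\Big(\frac1r\int|h_1-h_2|^2dt\Big)\le e^{4h_0^2L/r}.$$

By orthogonality, $\mathbb E|\Delta|^2$ adds to the error of the restarted filter. Choose $L$ large, and then $N$ large. ∎

The dimension in (b) is independent of the input, but the estimate obtained for it is far too large for practical use.

## 7. Example: Attitude, Pose and Inertial Navigation with Biased Measurements

Throughout this section, the noise parameters satisfy Theorem 5.1(a).

**Attitude.** On $\mathsf{SO}(3)$, take the standard bases and the outputs $R^\top\mathring y_i(t)$ with unit references, $i=1,\dots,N$. Then $\alpha=1$ and $\eta=2N/3$. The long-run output error is at most $3\mathcal E(2N/3)$ for every input and all time-varying references.

Suppose now that the references are constant and not all collinear, so that $\gamma=\min_{|k|=1}\sum_i|k\times\mathring y_i|^2$ is positive. A rotation error of angle $\vartheta$ produces a squared output error of at least $4\gamma\sin^2(\vartheta/2)$. Proposition 6.1(a) therefore yields an attitude estimate with

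$$\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E\big[4\sin^2(\vartheta_t/2)\big]dt\le\frac6\gamma\,\mathcal E(2N/3).$$

**Pose.** On $\mathsf{SE}(3)$, take fixed non-collinear landmarks and the outputs $R^\top(\mathring y_i-p)$, as in [1]. Let $\{e_j\}$ consist of the standard rotations scaled by $s_\omega$ and the standard translations scaled by $s_v$. Choose $\{e'_a\}$ orthonormal for the quadratic form $(\Omega,V)\mapsto\sum_i|\Omega\mathring y_i+V|^2$. The vectors $\mathsf R_ah$ are then orthonormal, so $\eta=1$ and

$$|A|^2=\sum_j|\mathsf L_jh|^2=\sum_i\big(2s_\omega^2|\mathring y_i-p|^2+3s_v^2\big).$$

The motion thus enters the bound only through the mean-square range to the landmarks. The landmark cost of [1, Section 7], with unit weights, equals $\frac12|h(X)-h(\hat X)|^2$. Under (10), its expected time average for the estimate of Proposition 6.1(a) is at most $6\mathcal E(\alpha)+C/T$.

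**Inertial navigation.** Let $R\in\mathsf{SO}(3)$ and the gyroscope biases obey (1)–(2) with the standard bases. Add

$$dv=\big(R(a-b^a)+g\big)dt+\sqrt{q^a}\,dB^a,\qquad dp=v\,dt,\qquad dY=p\,dt+\sqrt r\,dW .$$

Here $a$ is the accelerometer reading and $g$ is gravity. The accelerometer noise is isotropic, so it may be written in the inertial frame. The bias $b^a$ is a sum of processes of the form (2), with positive intensities, distinct rates and total spectrum $S^a(\nu)$. The initial position, velocity and accelerometer biases are Gaussian. They are independent of each other, of the attitude subsystem and of the noises.

**Theorem 7.1.** *Let the readings $u$ and $a$ be deterministic and locally bounded. Suppose that $\frac1T\int_0^T\mathbb E|a-b^a|^2dt\le\bar a^2$, with $\bar a>0$. For every $\sigma>0$ with $\sigma\ge q^a$, the optimal position estimate $\hat p$ satisfies*

$$\frac1T\int_0^T\mathbb E|p-\hat p|^2dt\le3r\left(\sqrt2\Big(\frac\sigma r\Big)^{1/4}+\mathcal I\Big[\frac{S^a}{\sigma}\Big]+\mathcal I\Big[\frac{2\bar a^2S}{3\sigma\nu^2}\Big]\right)+\frac CT .$$

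*The constant $C$ depends only on the noise parameters, the prior, $\sigma$ and $\bar a$.*

*Proof.* Adding an independent Brownian motion to $v$ cannot lower the optimal error, since an estimator that knew this motion could subtract its effect. We may therefore assume $q^a=\sigma$.

Put $\tilde v=v-v_0-gt$, and regard all processes as paths on $[0,T]$. The path $Y$ is a function of $\tilde v$ and of variables independent of $(R,b^a,\tilde v)$. The chain rule, data processing, and the independence of $R$ and $b^a$ give

$$\begin{aligned}I(p;Y)&\le I(p;Y\mid R,b^a)+I(R,b^a;\tilde v)\\&\le I(p;Y\mid R,b^a)+I(b^a;\tilde v\mid R)+I(R;\tilde v\mid b^a).\end{aligned}$$

We evaluate each term with Duncan's formula.

Given $(R,b^a)$, the position is a double integrator with known input. Given $R$, the process $\int R^\top d\tilde v$ observes $b^a$ in white noise of intensity $\sigma$. Both are observable time-invariant Kalman problems, whose covariances converge exponentially. The spectral calculation in Lemma 5.2 shows that twice the first two terms are, respectively,

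$$3T\sqrt2\,(\sigma/r)^{1/4}+O(1)\qquad\text{and}\qquad3T\,\mathcal I[S^a/\sigma]+O(1).$$

Given $b^a$, the process $\tilde v$ is an observation of the form (3). Its noise intensity is $\sigma$, and its output map is $h(t,R)=R(a_t-b^a_t)$, for which $|Dh|^2=2|a_t-b^a_t|^2$. Apply (13) with $\alpha=1$ and $\eta=2\bar a^2/3$, and average over $b^a$. The middle term in (13) has nonpositive mean. Hence

$$2I(R;\tilde v\mid b^a)\le3T\,\mathcal I\Big[\frac{2\bar a^2S}{3\sigma\nu^2}\Big]+O(1).$$

Finally, the integrated position error equals $2r\,I(p;Y)$. ∎

For random walk biases, $S=q_0+q_1/\nu^2$ and $S^a=q^a_1/\nu^2$. Put

$$\omega_*=\max\left\{\Big(\frac{q^a}r\Big)^{1/4},\Big(\frac{q^a_1}r\Big)^{1/6},\Big(\frac{2\bar a^2q_0}{3r}\Big)^{1/6},\Big(\frac{2\bar a^2q_1}{3r}\Big)^{1/8}\right\}.$$

The choice $\sigma=r\omega_*^4$ bounds the time-averaged mean-square position error by

$$3(1+\sqrt2+\sqrt3)\,r\omega_*+C/T .$$

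This requires no bound on the angular velocity, no initial alignment and no manoeuvre that makes the heading observable. We do not claim that the numerical constant is optimal.

## 8. Conclusion

For the noise models considered here, the optimal filter for a biased invariant system is at least as accurate, in long-run output error, as the Kalman filter for an Abelian model with the same mean-square sensitivity. The bound is global, holds at all noise levels, and has an optimal leading term. The non-autonomy established in [1] therefore does not prevent accuracy guarantees that are independent of the speed of motion. Whether an observer of moderate dimension can meet the same bound on every compact group, at all noise levels, remains open.

## Appendix

### Proof of Lemma 4.2

*Reference measure and moments.* Under $\mathbb Q$, let $Z_0$, $\omega=(B_0,\dots,B_m)$ and the Brownian motion $Y/\sqrt r$ be independent. The path $Y$ determines $u$. Equations (1)–(2) then define a smooth stochastic flow $\varphi_t$, and the likelihood

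$$\Theta_t(z_0)=\exp\Big(\frac1r\int_0^th(s,\varphi_sz_0)\cdot dY_s-\frac1{2r}\int_0^t|h(s,\varphi_sz_0)|^2ds\Big)$$

has a version that is smooth in $z_0$ [20].

Write $X=X_0UV$, where $dV=V\circ\sqrt{q_0}\,dB_0$ and $\dot U=U\,\mathrm{Ad}_V(u-\sum_kb_k)$. Given $(Z_0,\omega)$, this factorization bounds $X$ and $X^{-1}$ on $[0,T]$ uniformly in $Y$. Novikov's condition therefore holds conditionally, and $d\mathbb P=\Theta_T(Z_0)\,d\mathbb Q$ realizes (1)–(3).

Under $\mathbb P$, condition on $Z_0$ and the bias paths. The matrices $X$ and $X^{-1}$ solve linear stochastic equations with drift coefficients bounded by a multiple of $1+\sup_t|b_t|$. Gronwall's inequality, the Burkholder–Davis–Gundy inequality and (A2) show that $\sup_{t\le T}\|Z_t\|$ has all moments.

*The density.* For fixed initial bias, $\varphi_t$ acts on $G$ by right translation. On the biases it acts affinely, with determinant $e^{-\delta t}$. A change of variables proves (a), with

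$$\varrho_t(z)=\mathbb E_\omega\Gamma_t(z),\qquad\Gamma_t=e^{\delta t}(\pi_0\Theta_t)\circ\varphi_t^{-1}.$$

Given $(Z_t,\mathcal Y_t)$, the law of $\omega$ has density $\Gamma_t(Z_t)/\varrho_t(Z_t)$ with respect to Wiener measure.

*Derivatives.* The differential of the flow maps $\mathsf R_a$ to $\mathsf R_a$, and maps $\partial_{kj}$ to

$$e^{-\kappa_kt}\partial_{kj}-\sum_a\Big(\int_0^te^{-\kappa_ks}A_{aj}(X_s)\,ds\Big)\mathsf R_a .$$

This map is triangular. Its coefficients, those of its inverse, and all their derivatives in $z_0$ are bounded by polynomials in $\sup_s\|Z_s\|$.

At $Z_0$, every derivative of $\log\Theta_t$ is the sum of a time integral and an Itô integral against $W$. The integrands obey such polynomial bounds. Thus, for any product $D$ of frame fields, $D\Gamma_t=\Gamma_t\Xi_t$, where $\Xi^*=\sup_{t\le T}|\Xi_t(Z_t)|$ has all moments under $\mathbb P$.

By Fubini's theorem, $\varrho_t$ has integrable weak derivatives of all orders, so it is smooth. Moreover,

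$$\frac{D\varrho_t}{\varrho_t}(Z_t)=\mathbb E[\Xi_t(Z_t)\mid Z_t,\mathcal Y_t].$$

This proves (c) for the derivatives of $\psi$. Jensen's inequality also gives, for $k\ge1$,

$$\int\Big|\frac{D\varrho_t}{\varrho_t}\Big|^k\varrho_t\,dz\le\mathbb E_{\mathbb Q}\big[\Theta_T(Z_0)(\Xi^*)^k\mid\mathcal Y_t\big].\tag{14}$$

The right-hand side is a continuous, uniformly integrable martingale.

*The Zakai equation.* Apply Itô's formula to $\Theta_t(Z_0)g(Z_t)$, for smooth compactly supported $g$, and condition on $Y$. This gives the weak Zakai equation [19]. By (14) with $k=1$ and local Sobolev embedding, after stopping, $\varrho$ is bounded in every local Sobolev space. The integrals in the equation therefore exist in each of these spaces and define a continuous version of $\varrho$ there. This proves (b). By Fatou's lemma, this version is at least $\mathbb E_\omega\Gamma_t(z)>0$ at every $(t,z)$.

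*The logarithm.* Both $\varrho_t(Z_t)/\Gamma_t(Z_t)$ and $\pi_0(Z_t)/\varrho_t(Z_t)$ have expectation one. Hence $\psi_t(Z_t)$ lies between $\log\pi_0(Z_t)$ and $\log\Gamma_t(Z_t)$, up to variables with exponential tails. These two logarithms have all moments, which completes (c).

Finally, convexity bounds $\int\varrho_t\log^+\varrho_t$ by the martingale in (14), with $(\Xi^*)^k$ replaced by $\sup_t|\log\Gamma_t(Z_t)|$. The negative part of $\varrho_t\log\varrho_t$ is bounded pointwise. Together with (14) for $k=2$, this proves (d). ∎
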